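# Can We Tell When Privacy Harms Fairness? The Sharp Sample Complexity Exponent of Noisy Chernoff Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy Chernoff Difference was recently proposed as a diagnostic of whether Gaussian privacy noise widens or narrows the gap in separability between two groups. How much data it needs was left open. We determine the worst-case exponent. Let $\mu$ be the ratio of sensitivity to noise. For features in a ball of $\mathbb R^d$, as $\mu\to\infty$ and uniformly in $d$, the number of samples needed is
$$\exp\Big(\tfrac14\Big(\mu^2-2d+\sqrt{(\mu^2+d)(\mu^2+4d)}\Big)+o(\mu^2)\Big).$$
Above this threshold, a plug-in estimator has exponentially small error. Below it, no algorithm can reliably tell whether the noise helps or harms fairness. In terms of the privacy budget $\varepsilon$ at fixed $\delta$, the threshold grows from about $e^{\varepsilon}$ in low dimension to only $e^{9\varepsilon/8}$ in high dimension. Over all domains of a given sensitivity, in unrestricted dimension, it is about $e^{\sqrt2\varepsilon}$.

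We also characterize the trade-offs that data of bounded diameter can produce, in unrestricted dimension and up to an additive logarithmic error. The characterization covers whole curves for label-symmetric groups, and any two noise levels for arbitrary groups.

## 1 Introduction

A curator who adds noise to protect individuals also changes how well each demographic group can be classified. Privacy can fall hardest on a group that is already poorly served (Bagdasaryan et al., 2019), but it need not. Nichani et al. (2026) made this dependence on the data precise through *Noisy Chernoff Difference*, the gap between the Chernoff Informations of two groups after Gaussian noise is added. They found three behaviors for isotropic Gaussian data and built a neural estimator, CINE, which is consistent under a bounded density ratio. They proposed the quantity as a diagnostic to run before choosing a privacy mechanism.

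Can such a diagnostic be trusted on a finite sample, particularly in high dimension? And what can it find once the data are no longer Gaussian? Nichani et al. pose the first question as future work, having seen CINE degrade beyond about 30 dimensions. We study both questions assuming only that the features are bounded, which input perturbation needs for its privacy guarantee. Our results are as follows.

- We find the **exact worst-case sample complexity exponent** for features in a ball, in every dimension, as the sensitivity-to-noise ratio $\mu$ grows (Theorem 1). We also find it for general domains of bounded diameter in high dimension.
- We show that the lower bound applies to **the help-or-harm question itself**, even when the effect is of order $\mu^2$ and the noiseless Chernoff Difference is known.
- We give a **finite-sample guarantee** at every noise level for a plug-in estimator. It needs no smoothness or density ratio assumption and stays bounded as the dimension grows (Theorem 2).
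- We **characterize the attainable trade-offs** in unrestricted dimension, up to logarithmic error. This covers entire curves when each group is label-symmetric, and pairs of noise levels in general (Theorem 3).

For norm-bounded features, then, the worst-case cost of the diagnostic is set mainly by the privacy budget. Dimension multiplies its exponent by at most $9/8$.

## 2 Related Works

**Privacy and Fairness.** Cummings et al. (2019) and Sanyal et al. (2022) identify settings where the two goals conflict, and Mangold et al. (2023) bound the effect of privacy on the fairness of trained models. Dutta et al. (2020) introduced group-wise Chernoff Information to the study of fairness. Our framework is that of Nichani et al. (2026).

**Estimation under Gaussian Smoothing.** Goldfeld et al. (2020) bound the expected $\chi^2$-error of a smoothed empirical measure by $e^{\mu^2}/n$. They also use codebooks to show that smoothed entropy estimation needs exponentially many samples in $d$. Sreekumar et al. (2024) prove limit theorems for smoothed divergences. Sreekumar and Kato (2025) prove deviation bounds for smoothed Rényi divergences of a fixed order, with constants depending on the order, dimension, radius and noise. These works do not identify the exponent for Chernoff Information.

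Biroli and Mézard (2024) find a condensation transition for high-dimensional kernel density estimates at points drawn from the sampled law. Our lower bound exploits the same phenomenon, which goes back to Derrida (1981). Our upper bound must cover every bounded distribution, at points that may be exponentially unlikely under it.

**Techniques We Build On.** We use fractional moments of the information density, as in soft covering (Hayashi, 2006). We use moment matching (Raskhodnikova et al., 2009) with the size-biasing device of Wu and Yang (2016). The extremal curves in Section 5 are the error exponents of orthogonal signaling (Gallager, 1968), and (C.1) is a generalized de Bruijn identity (Valero-Toranzo et al., 2018).

## 3 Problem Setting and Background

Group $P$ has class-conditional distributions $P_0,P_1$ on $\mathbb R^d$, and group $Q$ has $Q_0,Q_1$. They may be discrete or continuous. A tilde denotes convolution with $\mathcal N(0,\eta^2\mathbf I)$, and $|\cdot|$ is the Euclidean norm.

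**Definition 1** (Chernoff, 1952; Nichani et al., 2026). For densities $p_0,p_1$ with respect to a common measure, let
$$C_u(P_0,P_1)=-\log\int p_0^{1-u}p_1^u,\qquad C(P_0,P_1)=\sup_{0<u<1}C_u(P_0,P_1).$$
The Chernoff Difference and its noisy version are
$$\mathrm{CD}=|C(P_0,P_1)-C(Q_0,Q_1)|,\qquad \widetilde{\mathrm{CD}}_{\eta^2}=|C(\widetilde P_0,\widetilde P_1)-C(\widetilde Q_0,\widetilde Q_1)|.$$

**Privacy.** We consider two ways to bound the sensitivity by $\Delta$.

- In the **ball model**, all four distributions are supported in one ball of diameter $\Delta$. This is the norm constraint in the privacy analysis of Nichani et al.
- In the **diameter model**, they are supported in one set of diameter at most $\Delta$.

Put $\mu=\Delta/\eta$. Releasing the noisy features is $\mu$-Gaussian differentially private at the feature level (Dong et al., 2022). For fixed $\delta\in(0,1)$, this corresponds to $(\varepsilon,\delta)$-DP with $\varepsilon=\mu^2/2+O(\mu)$ as $\mu\to\infty$.

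**Goal.** The curator knows $\eta$ and holds $n$ independent noiseless samples from each of the four distributions. We ask how large $n$ must be to learn $\widetilde{\mathrm{CD}}_{\eta^2}$, and how this quantity can vary with $\eta$.

## 4 Estimating Noisy Chernoff Difference: A sharp threshold

Let $\widehat{\mathrm{CD}}$ be the Noisy Chernoff Difference of the four empirical distributions. It involves only explicit Gaussian mixtures, so no density ratio has to be learned. We treat its integrals as exact. Define
$$K=\begin{cases}\dfrac14\Big(\mu^2-2d+\sqrt{(\mu^2+d)(\mu^2+4d)}\Big)&\text{in the ball model},\\[2mm] \mu^2/\sqrt2&\text{in the diameter model}.\end{cases}$$

**Theorem 1.** *For every $\alpha\in(0,1/2)$ there are $c,\mu_0,\lambda_*>0$, depending only on $\alpha$, such that the following hold for all $\mu\ge\mu_0$ and $d\ge1$.*

*(i) Suppose $\log n\ge K+\alpha\mu^2$. In either model, every instance satisfies*
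$$\Pr\big[|\widehat{\mathrm{CD}}-\widetilde{\mathrm{CD}}_{\eta^2}|>e^{-c\mu^2}\big]\le e^{-c\mu^2}.$$

*(ii) Suppose $\log n\le K-\alpha\mu^2$. In the diameter model, suppose also that $d\ge\lambda_*\mu^2$. Then every test between*
$$\textbf{privacy helps: }\widetilde{\mathrm{CD}}_{\eta^2}\le\mathrm{CD}-c\mu^2\qquad\text{and}\qquad\textbf{privacy harms: }\widetilde{\mathrm{CD}}_{\eta^2}\ge\mathrm{CD}+c\mu^2$$
*errs with probability at least $1/2-\alpha$ on some instance. This remains true if the test is given $P_0,Q_0,Q_1$ and the finite value of $\mathrm{CD}$.*

The proof is in Appendices A and B. When $\mathrm{CD}$ is given, part (i) solves the testing problem in part (ii), so estimation and testing have the same threshold. Noisy Chernoff Difference never exceeds $\mu^2/8$ (Theorem 3), so the margin in (ii) is a constant fraction of its range.

| Features | Dimension | Threshold for $\log n$, to leading order |
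|---|---|---|
| Ball | $d\ll\mu^2$ | $\mu^2/2\sim\varepsilon$ |
| Ball | $d\sim\mu^2$ | $(\sqrt{10}-1)\mu^2/4\approx1.08\,\varepsilon$ |
| Ball | $d\gg\mu^2$ | $9\mu^2/16\sim9\varepsilon/8$ |
| Bounded diameter | $d\gg\mu^2$ | $\mu^2/\sqrt2\sim\sqrt2\,\varepsilon$ |

Part (i) follows from a bound valid at every noise level.

**Theorem 2.** *In either model, for all $\mu>0$, $d,n\ge1$ and $\beta,\zeta\in(0,1]$,*
$$\Pr\big[|\widehat{\mathrm{CD}}-\widetilde{\mathrm{CD}}_{\eta^2}|>\zeta\big]\le\frac{88(\mu^2+4)}{\zeta}\left(\frac{e^{K+2\beta\mu^2}}{n}\right)^{\beta^2/(1+\beta)}.$$

Taking $\beta=1$ gives the rate $n^{-1/2}$ for fixed $\mu$, uniformly over all dimensions.

**Where the threshold comes from.** Chernoff Information can be decided by a rare part of one class that lies near the other class. In low dimension, the worst case is a rare atom of mass about $e^{-\mu^2/2}$, and the curator needs only to see it.

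In high dimension, the rare part can be a cloud. A diffuse cloud blends into the other class after noise is added, while a cloud with fewer atoms remains easier to recognize. The curator must now sample the cloud often enough to learn which kind it is. A wider cloud is harder to resolve, but the domain forces it farther from the other class, so it must be less rare to matter. The formula for $K$ balances these effects. Theorem 2 shows that no other configuration is harder.

## 5 Beyond Gaussian Data: Which trade-offs can occur

Fix a group in the diameter model. Write $C(\mu)$ and $C_u(\mu)$ for its noisy quantities at $\eta=\Delta/\mu$, with value $0$ at $\mu=0$. Call the group *label-symmetric* if an isometry exchanges $P_0$ and $P_1$.

**Definition 2.** A continuous function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$ is *admissible* if $f$ is nondecreasing, $f-\mu^2/8$ is nonincreasing, and $f-\mu^2/4$ is concave. For smooth $f$, these conditions read
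$$0\le f'(\mu)\le\mu/4,\qquad f''(\mu)\le1/2.$$

The basic examples, for $h\ge0$, are
$$E_h(\mu)=\begin{cases}0,&\mu\le h,\\ (\mu-h)^2/4,&h\le\mu\le2h,\\ \mu^2/8-h^2/4,&\mu\ge2h.\end{cases}$$

**Theorem 3.** *There is an absolute constant $A$ such that the following hold in the diameter model.*

*(i) Every $C_u(\cdot)$ is admissible. For a label-symmetric group, so is $C(\cdot)$.*

*(ii) For every admissible $f$ and $T\ge2$, there is a label-symmetric group, supported on finitely many scaled one-hot vectors, with $|C(\mu)-f(\mu)|\le A\log T$ on $[0,T]$.*

*(iii) Let $0<\mu_1<\mu_2$. For every group, symmetric or not, there is a unique $h\in[0,\mu_1]$ with $C(\mu_1)=E_h(\mu_1)$, and*
$$E_h(\mu_1)\le C(\mu_2)\le E_h(\mu_2).$$
*Every pair of values allowed by these conditions is attained within $A\log(2+\mu_2)$, in a sufficiently large dimension.*

We prove this in Appendix C. Two groups can use disjoint one-hot coordinates. Hence the Noisy Chernoff Difference curves of label-symmetric groups are, up to logarithmic error, exactly the functions $|f_P-f_Q|$ with $f_P,f_Q$ admissible.

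**The Disadvantaged Group Can Change Many Times.** Let $g(\mu)=(\cos\omega\mu-\cos2\omega\mu)/(20\omega^2)$. Both $\mu^2/16+g/2$ and $\mu^2/16-g/2$ are admissible. Taking $\omega^{-2}$ to be a large multiple of $\log T$ gives data whose less separable group changes $\Omega(T/\sqrt{\log T})$ times on $[0,T]$, for large $T$.

**Fairness Can Collapse Quickly.** Take $f_P=\min\{\mu^2,\mu_1^2\}/8$ and $f_Q=E_{\mu_1}$. They agree at $(1+1/\sqrt2)\mu_1$ and differ by the maximal amount at $\mu_1$. Thus, to leading order for large $\mu_1$, multiplying $\eta$ by $1+1/\sqrt2$ can turn a fair problem into a maximally unfair one. By part (iii), no smaller factor can.

## 6 Conclusion and Future Work

We have found the sample complexity exponent of Noisy Chernoff Difference and described the trade-offs it can exhibit. The threshold is a worst-case statement for large $\mu$, and its hard instances use rare discrete subpopulations. Structured data may need far fewer samples.

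Two questions remain open. One is the threshold for general domains when $d$ is comparable to $\mu^2$. The other is the description of entire Chernoff curves without label symmetry.

## References

- E. Bagdasaryan, O. Poursaeed, V. Shmatikov (2019). Differential privacy has disparate impact on model accuracy. *NeurIPS*.
- B. von Bahr, C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- G. Biroli, M. Mézard (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.
- H. Chernoff (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*
- R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern (2019). On the compatibility of privacy and fairness. *UMAP Adjunct*.
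- B. Derrida (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*.
- J. Dong, A. Roth, W. Su (2022). Gaussian differential privacy. *JRSS B*.
- S. Dutta, D. Wei, H. Yueksel, P.-Y. Chen, S. Liu, K. Varshney (2020). Is there a trade-off between fairness and accuracy? *ICML*.
- R. Gallager (1968). *Information Theory and Reliable Communication*. Wiley.
- Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*; arXiv:1905.13576.
- M. Hayashi (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*.
- H. Jung (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*
- P. Mangold, M. Perrot, A. Bellet, M. Tommasi (2023). Differential privacy has bounded impact on fairness in classification. *ICML*.
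- A. Nichani, H. Hsu, C.-F. Chen, H. Jeong (2026). Does privacy always harm fairness? Data-dependent trade-offs via Chernoff information neural estimation. arXiv:2601.13698.
- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*
- A. Sanyal, Y. Hu, F. Yang (2022). How unfair is private learning? *UAI*.
- S. Sreekumar, Z. Goldfeld, K. Kato (2024). Limit distribution theory for $f$-divergences. *IEEE Trans. Inf. Theory*; arXiv:2211.11184.
- S. Sreekumar, K. Kato (2025). Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382.
- I. Valero-Toranzo, S. Zozor, J.-M. Brossier (2018). Generalization of the de Bruijn identity to general $\phi$-entropies and $\phi$-Fisher informations. *IEEE Trans. Inf. Theory*.
- Y. Wu, P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.

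# Appendix

Appendix A proves Theorem 2 and Theorem 1(i). Appendix B proves Theorem 1(ii), and Appendix C proves Theorem 3. Throughout, $Z$ is a standard Gaussian vector with density $\varphi$. Other notation is local to each appendix.

## A Upper Bound Proofs

### A.1 Setting

Rescale so that $\eta=1$. The domain and its convex hull then have diameter at most $\mu$. In the ball model, center the ball at the origin and write $R=\mu/2$. In that model,
$$K=\min_{1/2\le\theta\le1}\frac{(1+\theta)^2\mu^2+(2\theta-1)^2d}{8\theta},\tag{A.1}$$
with minimizer $\theta=\sqrt{(\mu^2+d)/(\mu^2+4d)}$.

Let $p_i$ be the density of $\widetilde P_i$, and put
$$\rho_u=\int p_0^{1-u}p_1^u,\qquad \pi_u=p_0^{1-u}p_1^u/\rho_u\qquad(0\le u\le1).$$
For $X\sim P_i$, let $m_i(y)$ and $v_i(y)$ be the mean and the trace of the covariance of $X$ given $X+Z=y$. Differentiation gives $\nabla\log p_i=m_i-y$ and $\operatorname{div}m_i=v_i$. Hence
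$$\nabla\log\pi_u=b-y,\qquad b=(1-u)m_0+um_1.$$

Fix $\beta\in(0,1]$, set $t_*=\beta/(1+\beta)$, and define
$$w(x,y)=\frac{\varphi(y-x)}{p_0(y)},\qquad G(y)=\log\int w(x,y)^{1+\beta}P_0(dx).$$
The function $G$ controls the relative error in estimating $p_0(y)$. The main step is to bound it under every $\pi_u$.

### A.2 Proofs

**Lemma 1.** *For every $u\in[0,1]$,*
$$\log\mathbb E_{\pi_u}e^{t_*G}\le t_*\beta\,(K+2\beta\mu^2).$$

*Proof.* For $0\le t\le t_*$, let $\mathbb E_t$ denote expectation under the density proportional to $\pi_ue^{tG}$. The derivative of $\log\mathbb E_{\pi_u}e^{tG}$ is $\mathbb E_tG$. It therefore suffices to show $\mathbb E_tG\le\beta(K+2\beta\mu^2)$.

Let $\nu_y(dx)=w(x,y)^{1+\beta}e^{-G(y)}P_0(dx)$. This is a probability measure. Denote its mean by $m(y)$ and the trace of its covariance by $v(y)$. Since $v$ is half the mean squared distance between two independent draws, $v\le\mu^2/2$. From $\nabla_y\log w=x-m_0$ we get
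$$\nabla G=(1+\beta)(m-m_0),\qquad\operatorname{div}m=(1+\beta)v.$$

The function $s\mapsto\log\int w^{1+s}dP_0$ is convex and vanishes at $0$. Thus $G\le\beta\int\log w\,d\nu_y$. Let $X'\sim P_0$, with expectation denoted by $\mathbb E'$. Jensen's inequality gives $\log p_0(y)\ge\mathbb E'\log\varphi(y-X')$, so
$$\begin{aligned}
G/\beta&\le\tfrac12\mathbb E'|y-X'|^2-\tfrac12|y-m|^2-\tfrac12v\\
&=\tfrac12\mathbb E'|b-X'|^2-\tfrac12|b-m|^2-\tfrac12v+\langle y-b,\,m-\mathbb E'X'\rangle .
\end{aligned}$$

Put $S=y-b-t\nabla G$, the negative score of the tilted density. This density has Gaussian tails, because $G$ is Lipschitz. Integration by parts gives
$$\mathbb E_t\langle S,F\rangle=\mathbb E_t\operatorname{div}F\tag{A.2}$$
for smooth Lipschitz vector fields $F$. Apply this to $F=m-\mathbb E'X'$, and use $|t\nabla G|\le\beta\mu$ and $|F|\le\mu$. We obtain
$$\mathbb E_tG/\beta\le\tfrac12\mathbb E_tH+\tfrac32\beta\mu^2,\qquad H=v+\mathbb E'|b-X'|^2-|b-m|^2.\tag{A.3}$$

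*Diameter model.* Fix $x'$ in the domain and let $s=|m-x'|$. Then
$$v+s^2=\int|x-x'|^2\nu_y(dx)\le\mu^2,$$
and
$$|b-x'|^2-|b-m|^2=2\langle b-x',m-x'\rangle-s^2\le2\mu s-s^2.$$
The function $\min\{\mu^2/2,\mu^2-s^2\}+2\mu s-s^2$ is largest at $s=\mu/\sqrt2$, where it equals $\sqrt2\mu^2$. Thus $H\le2K$, and (A.3) gives the claim.

*Ball model.* Take the minimizing $\theta$ in (A.1). We have $\mathbb E'|b-X'|^2\le(R+|b|)^2$. Add the nonnegative quantity $\frac{1-\theta}{\theta}(R^2-|m|^2-v)$ to $H$ and complete the square:
$$H\le\frac{2\theta-1}{\theta}v-\frac{|m-\theta b|^2}{\theta}+\frac{1-\theta}{\theta}R^2+(R+|b|)^2-(1-\theta)|b|^2.$$
Since $v_i\le R^2-|m_i|^2$, convexity gives $0\le\operatorname{div}b\le R^2-|b|^2$. Applying (A.2) to $m-\theta b$ yields
$$\mathbb E_tv\le\mathbb E_t\langle S,m-\theta b\rangle+\theta\,\mathbb E_t(R^2-|b|^2).$$
Substitute this bound, and use $(2\theta-1)\langle S,z\rangle-|z|^2\le(2\theta-1)^2|S|^2/4$. The result is
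$$\mathbb E_tH\le\frac{(2\theta-1)^2}{4\theta}\mathbb E_t|S|^2+\frac{1-\theta}{\theta}R^2+\mathbb E_t\big[2\theta R^2+2R|b|+(1-\theta)|b|^2\big].$$
As $|b|\le R$, the last two terms sum to at most $(1+\theta)^2R^2/\theta$. Finally, (A.2) with $F=S$ gives
$$\mathbb E_t|S|^2=d-\mathbb E_t\operatorname{div}b-t(1+\beta)\,\mathbb E_t[(1+\beta)v-v_0]\le d+\beta R^2.$$
By (A.1), $\mathbb E_tH\le2K+\beta\mu^2/16$. Inserting this in (A.3) completes the proof. ∎

Let $\hat p_i$ be the smoothed empirical density, and put
$$r_i=\hat p_i/p_i,\qquad\mathcal E=\big(e^{K+2\beta\mu^2}/n\big)^{\beta^2/(1+\beta)}.$$

**Lemma 2.** *For $i\in\{0,1\}$ and $u\in[0,1]$, we have $\mathbb E\int\pi_u|r_i-1|\le4\mathcal E$.*

*Proof.* By symmetry, take $i=0$. For each $y$, $r_0(y)$ is an average of $n$ independent copies of $w(X,y)$, which has mean one.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum\xi_j|^p\le2\sum\mathbb E|\xi_j|^p$ for independent centered variables and $1\le p\le2$. Since $\mathbb E|w-1|^{1+\beta}\le e^G+1\le2e^G$, it gives
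$$\mathbb E|r_0(y)-1|^{1+\beta}\le4e^{G(y)}n^{-\beta}.$$
Also $\mathbb E|r_0(y)-1|\le2$. Because $t_*\le1/(1+\beta)$, these two bounds imply
$$\mathbb E|r_0(y)-1|\le4\big(e^{G(y)}n^{-\beta}\big)^{t_*}.$$
Integrate against $\pi_u$ and apply Lemma 1. ∎

**Proof of Theorem 2.** The function $\log\rho_u$ is convex. Its endpoint slopes are, up to sign, the two KL divergences between $p_0$ and $p_1$. By joint convexity of KL, both are at most $\mu^2/2$.

Let $N=\lceil\mu^2/2\rceil$. On each interval $[j/N,(j+1)/N]$, $\rho_u$ varies by a factor of at most $e$, and $p_0^{1-u}p_1^u$ is bounded by its larger endpoint value. Therefore $\pi_u\le e\sum_{j=0}^N\pi_{j/N}$ for all $u$.

The empirical analogue $\hat\rho_u$ satisfies $\hat\rho_u/\rho_u=\int\pi_ur_0^{1-u}r_1^u$. A geometric mean lies between its arguments, so
$$\Xi:=\sup_u|\hat\rho_u/\rho_u-1|\le e\sum_{j=0}^N\int\pi_{j/N}\big(|r_0-1|+|r_1-1|\big).$$
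Lemma 2 gives $\mathbb E\Xi\le4e(\mu^2+4)\mathcal E$. If $\Xi\le\zeta/4$, the group's Chernoff Information is estimated within $\zeta/2$. Markov's inequality for both groups proves the theorem, since $32e<88$. ∎

**Proof of Theorem 1(i).** Take $\beta=\alpha/4$, so that $\mathcal E\le e^{-\alpha^3\mu^2/64}$. Apply Theorem 2 with $\zeta=e^{-c\mu^2}$, where $c\le\alpha^3/200$. ∎

## B Lower Bound Proofs

### B.1 Setting

Again let $\eta=1$. All limits are as $\mu\to\infty$. Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$, and put $o=(0,0)$ and $x_*=(\mu,0)$. Fix $\sigma>0$ and $\varrho\ge0$ with $\sigma^2+\varrho^2<1$.

A *cloud* is a finite measure $W$ on the sphere of radius $\varrho\mu$ in $\mathbb R^{d-1}$. Define
$$L_W(y)=\int e^{\langle z,y\rangle-|z|^2/2}\,W(dz),\qquad\Lambda(W)=\mu^{-2}\,\mathbb E\log L_W(Z),$$
with $\Lambda(0)=-\infty$.

For an $L$-Lipschitz function $F$, Gaussian concentration states that $\operatorname{Var}F(Z)\le L^2$ and $\log\mathbb Ee^{uF(Z)}\le u\mathbb EF(Z)+u^2L^2/2$ (Boucheron et al., 2013). For $W\neq0$, the function $\log L_W$ is $\mu$-Lipschitz. Together with Jensen's inequality, this gives
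$$u\Lambda(W)\le\mu^{-2}\log\mathbb EL_W(Z)^u\le u\Lambda(W)+u^2/2\qquad(0<u<1).\tag{B.1}$$

**Definition 3.** A pair $(\ell,\xi)$ is *concealable* if there are a constant $g>0$ and, for all large $\mu$, random clouds $W^-,W^+$ with these properties.

- With probability tending to one, both have mass at most $2$, $\Lambda(W^-)\le\ell-g$, and $\Lambda(W^+)\ge\ell+g$.
- The Poisson processes with random intensities $e^{\xi\mu^2}W^-$ and $e^{\xi\mu^2}W^+$ have laws at total variation distance $o(1)$.

We first turn concealable pairs into hard instances, and then construct them.

### B.2 Proofs

**Lemma 3.** *Suppose $(\ell,\xi)$ is concealable, $\frac12(1-\sigma^2)+\ell>0$, and*
$$0<\kappa<\tfrac12(1-\sigma^2)+\ell+\xi.$$
*Then there are $c>0$ and two random instances, supported on $\{o,x_*\}\cup(\{\sigma\mu\}\times\operatorname{supp}W^\pm)$, with the following properties.*

- *They share the same deterministic $P_0,Q_0,Q_1$.*
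- *With probability tending to one, they have the same deterministic finite $\mathrm{CD}$, privacy helps by at least $c\mu^2$ in the first, and privacy harms by at least $c\mu^2$ in the second.*
- *For $n\le e^{\kappa\mu^2}$, the laws of their samples have total variation distance $o(1)$.*

*Proof.* Shrink $g$ so that $g\le(1-\sigma^2)/4$. Choose $0<v\le\min\{g,1/8\}$ so small that
$$a=\tfrac12(1-v)(1-\sigma^2)+\ell$$
satisfies $a>0$ and $a+\xi>\kappa$. Put $\Gamma=v^2g/2$ and $v'=v+2\Gamma\le2v$. For $W=W^\pm$, define
$$\begin{aligned}
P_0&\propto\delta_o+e^{-v\mu^2/2}\delta_{x_*},&P_1&\propto\delta_{x_*}+e^{-a\mu^2}\,\delta_{\sigma\mu}\otimes W,\\
Q_0&\propto\delta_o+e^{-v'\mu^2/2}\delta_{x_*},&Q_1&=\delta_{x_*}.
\end{aligned}$$
For the two computations below, assume the first event in Definition 3.

*Without noise.* The only common atom of $P_0$ and $P_1$ is $x_*$. For large $\mu$, we have $P_0(x_*)\le1/3\le P_1(x_*)$. Hence $C(P_0,P_1)=-\log P_0(x_*)$, and likewise for $Q$. So $\mathrm{CD}$ does not depend on $W$ and equals $(\Gamma+o(1))\mu^2$.

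*With noise.* Expand each noisy density into its two components, using $\max\{x^s,y^s\}\le(x+y)^s\le x^s+y^s$ for $0<s<1$. This gives four terms. By Hölder's inequality, the term pairing the atom $x_*$ of $P_0$ with the cloud is at most twice the term pairing the two atoms at $x_*$. The normalizing constants lie in $[1,3]$. Thus, uniformly in $u\in(0,1)$,
$$\mu^{-2}C_u(\widetilde P_0,\widetilde P_1)=\min\Big\{\frac{u(1-u)}2,\ \frac{(1-u)v}2,\ T(u)\Big\}+o(1),\tag{B.2}$$
where
$$T(u)=ua+\tfrac12u(1-u)\sigma^2-\mu^{-2}\log\mathbb EL_W(Z)^u.$$

Let $\psi(v)=v(1-v)/2$. The minimum of the first two entries of (B.2) has maximum $\psi(v)$, attained at $u=v$. In the same way, $\mu^{-2}C(\widetilde Q_0,\widetilde Q_1)=\psi(v')+o(1)$. Note that
$$\psi(v')-\psi(v)=\Gamma(1-v-v').$$

For $W^-$, (B.1) gives $T(v)\ge\psi(v)+vg-v^2/2\ge\psi(v)$. Hence $\mu^{-2}C(\widetilde P_0,\widetilde P_1)=\psi(v)+o(1)$, and
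$$\mu^{-2}(\widetilde{\mathrm{CD}}_{\eta^2}-\mathrm{CD})=-\Gamma(v+v')+o(1).$$

For $W^+$, (B.1) gives
$$T(u)\le u(a-\ell-g)+\tfrac12u(1-u)\sigma^2.$$
The right side equals $\psi(v)-vg$ at $u=v$, and its slope lies in $[0,1/2]$ for $0\le u\le1/2$. So $T(u)\le\psi(v)-vg/2\le\psi(v)-\Gamma$ whenever $u\le v(1+g)$. For larger $u$, the second entry of (B.2) is at most $\psi(v)-\Gamma$. Therefore
$$\mu^{-2}(\widetilde{\mathrm{CD}}_{\eta^2}-\mathrm{CD})\ge\Gamma(1-v-v')-o(1).$$
We may take $c=v\Gamma$.

*Indistinguishability.* Only $P_1$ depends on $W$, and it suffices to treat $n=\lfloor e^{\kappa\mu^2}\rfloor$. Consider a Poisson process of intensity
$$2n\big(\delta_{x_*}+e^{-a\mu^2}\delta_{\sigma\mu}\otimes W\big).$$
Eventually $2ne^{-a\mu^2}\le e^{\xi\mu^2}$. By thinning, the two laws of this process are at distance $o(1)$. Uniformly in $W$, it contains at least $n$ points with probability $1-o(1)$. On that event, $n$ of its points taken in random order are independent samples from $P_1$, given $W$. ∎

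**Lemma 4.** *Let $\varrho\in(0,1)$ and $d/\mu^2\to\lambda\in(0,\infty)$. Let $V>0$ solve $V+V^2/\lambda=\varrho^2$. There are concealable pairs with $\ell\ge-\varrho^2/2$ and with $\ell+\xi$ arbitrarily close to $V-\varrho^2/2$.*

*Proof.* **Step 1: the uniform cloud.** Write $r=\varrho\mu$. Let $\Psi(x)=\mathbb Ee^{x\omega_1}$, where $\omega$ is uniform on the unit sphere of $\mathbb R^{d-1}$. The density of $\omega_1$ is proportional to $(1-s^2)^{(d-4)/2}$. Also, $\log\Psi$ is $1$-Lipschitz and $\mathbb E\big||Z|-\sqrt{d-1}\big|\le1$. Laplace's method therefore gives, for fixed $\gamma>0$,
$$\mu^{-2}\,\mathbb E\log\Psi(\gamma r|Z|)\to\phi(\gamma):=\max_{|s|<1}\Big\{\gamma\varrho\sqrt\lambda\,s+\frac\lambda2\log(1-s^2)\Big\}.$$
At $\gamma=1$, the maximizer $s_*$ satisfies $\varrho\sqrt\lambda(1-s_*^2)=\lambda s_*$. It follows that $\phi'(1)=\varrho\sqrt\lambda s_*=V$. Moreover $\phi(1)>0$, and
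$$J:=V-\phi(1)=-\tfrac\lambda2\log(1-s_*^2)\in(0,1).$$
The uniform probability measure on the sphere of radius $r$ has $L_\infty(y)=e^{-r^2/2}\Psi(r|y|)\ge e^{-r^2/2}$.

**Step 2: the random clouds.** Fix $0<\xi<j<J$ and an integer $k\ge2$ with $j+(k+1)(\xi-j)<0$. Put
$$N=e^{\xi\mu^2},\qquad M=e^{j\mu^2},\qquad D=\lceil e^{3\mu^2}\rceil,\qquad\tau=M/D.$$
Let $U^+$ and $U^-$ be $\mathrm{Binomial}(k,1/2)$ variables conditioned to be even and odd, respectively. Their moments agree through order $k-1$, because the $k$th finite difference annihilates polynomials of smaller degree.

For $0\le i\le k$, let $w^\pm$ equal $(i+\tau)/M$ with probability $\frac{\tau}{i+\tau}\Pr[U^\pm=i]$. Let it equal $0$ with the remaining probability. Then
$$\mathbb E(w^\pm)^l=\tau M^{-l}\,\mathbb E(U^\pm+\tau)^{l-1}\qquad(l\ge1),\tag{B.3}$$
so the moments of $w^+$ and $w^-$ agree through order $k$.

Draw $z_1,\dots,z_D$ independently and uniformly from the sphere of radius $r$. Set $W^\pm=\sum_iw_i^\pm\delta_{z_i}$, with independent weights distributed as above. The total mass has mean $1$ and variance at most $(k+1)/M$. It is thus at most $2$ with probability tending to one.

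**Step 3: the Poisson processes are close.** For large $\mu$, we have $Nw^\pm\le1$. Expand the Poisson probabilities in power series. By (B.3), the $\ell_1$ distance between the laws of $\mathrm{Poi}(Nw^+)$ and $\mathrm{Poi}(Nw^-)$ is at most
$$\sum_{l>k}\frac{2^l}{l!}\big|\mathbb E(Nw^+)^l-\mathbb E(Nw^-)^l\big|\le e^2\tau(k+1)^k(N/M)^{k+1}.$$
Summing over the $D$ independent counts gives $O(M(N/M)^{k+1})=o(1)$. This holds even if the locations $z_i$ are revealed.

**Step 4: $W^-$ has small $\Lambda$.** Every nonzero weight of $W^-$ is at least $1/M$. For $\gamma\in(0,1)$, subadditivity gives
$$L_{W^-}(Z)^\gamma\le M^{1-\gamma}\sum_iw_i^-e^{\gamma\langle z_i,Z\rangle-\gamma r^2/2}.$$
Fix a realization of mass at most $2$. Given $|Z|$, the right side has expectation at most $2M^{1-\gamma}e^{-\gamma r^2/2}\Psi(\gamma r|Z|)$. Conditional Jensen's inequality yields
$$\Lambda(W^-)\le\frac{(1-\gamma)j+\phi(\gamma)}{\gamma}-\frac{\varrho^2}2+o(1).$$
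The fraction equals $\phi(1)$ at $\gamma=1$ and has derivative $J-j>0$ there. Fix $\gamma<1$ for which it is strictly smaller than $\phi(1)$.

**Step 5: $W^+$ has large $\Lambda$.** Each weight of $W^+$ equals $1/D$ with probability $2^{1-k}$. With probability tending to one, at least $2^{-k}D$ weights have this value. Condition on such weights, and let $\bar L(y)$ be the average of $e^{\langle z_i,y\rangle-r^2/2}$ over the corresponding indices. Then $L_{W^+}\ge2^{-k}\bar L$.

Apply Chebyshev's inequality given $Z$, and then average over $Z$:
$$\Pr\big[\bar L(Z)<L_\infty(Z)/2\big]\le2^{k+2}e^{2r^2}/D\to0.$$
So, with probability tending to one over the locations, $\log(\bar L/L_\infty)\ge-\log2$ on a set of Gaussian measure at least $1/2$. This function is $2\mu$-Lipschitz, so its variance is at most $4\mu^2$. Its mean is therefore at least $-\log2-\sqrt8\,\mu$. Hence
$$\Lambda(W^+)\ge\phi(1)-\varrho^2/2-o(1).$$

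Steps 2–5 show that $(\ell,\xi)$ is concealable for every $\ell$ slightly below $\phi(1)-\varrho^2/2$. Since $\xi$ can be arbitrarily close to $J=V-\phi(1)$, the lemma follows. ∎

**Proof of Theorem 1(ii).** In Lemma 3, condition each random instance on any events of probability tending to one that we require. The sample laws remain at distance $o(1)$, so every test has worst-case error at least $1/2-o(1)$. By Lemma 4, this applies with $d=\lfloor\lambda\mu^2\rfloor$ for every positive
$$\kappa<\tfrac12(1-\sigma^2-\varrho^2)+V,\tag{B.4}$$
provided the supports belong to the model. Adding zero coordinates extends it to every larger dimension.

*Ball model.* For $\lambda\in(0,\infty)$, take
$$\theta=\sqrt{\frac{1+\lambda}{1+4\lambda}},\qquad\sigma=\frac{1-\theta}2,\qquad\varrho^2=\frac{1-\theta^2}4.$$
Since $(\sigma-1/2)^2+\varrho^2=1/4$, all support points lie in the ball having $o$ and $x_*$ as antipodes. The identity $1-\theta^2=\lambda(4\theta^2-1)$ gives $V=\lambda(2\theta-1)/2$. The right side of (B.4) is then
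$$\frac{1+\theta}4+\frac{\lambda(2\theta-1)}2=\frac14\Big(1-2\lambda+\sqrt{(1+\lambda)(1+4\lambda)}\Big)=:\kappa_*(\lambda),$$
and $K=\mu^2\kappa_*(d/\mu^2)$.

For $\lambda=0$, use $d=1$ and $\varrho=0$. Let $W^-=0$ and let $W^+$ be a unit mass. Every pair $\ell<0$, $\xi<0$ is then concealable. Taking $\sigma,\ell,\xi$ close to zero in Lemma 3 gives every positive $\kappa<1/2=\kappa_*(0)$.

It remains to make the constants uniform in $d$. The function $\kappa_*$ is continuous, is nondecreasing by (A.1), and tends to $9/16$. Split $[0,\infty)$ into finitely many intervals on each of which it varies by less than $\alpha/2$. For $d/\mu^2$ in a given interval, use the construction at the left endpoint $\lambda$, with $\kappa=\kappa_*(\lambda)-\alpha/2$. Take the smallest $c$ and the largest $\mu_0$ among these finitely many constructions.

*Diameter model.* For small $s>0$, take
$$\sigma=1-1/\sqrt2,\qquad\varrho^2=\frac1{2(1+s)},\qquad\lambda>12/s^2.$$
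Each cloud point is within distance $\mu$ of both $o$ and $x_*$. For $i\ne i'$, the standard spherical cap bound gives
$$\Pr\big[\langle z_i,z_{i'}\rangle<-s\varrho^2\mu^2\big]\le e^{-(d-1)s^2/2}.$$
A union bound over the at most $D^2$ pairs shows that all cloud points are within distance $\mu$ of one another, with probability tending to one.

As $s\to0$, we have $\lambda\to\infty$ and $V\to1/2$. The right side of (B.4) tends to $\frac12(\frac32-\sigma^2)=1/\sqrt2$. Fix $s$ and $\lambda_*=\lambda$ for which it exceeds $1/\sqrt2-\alpha$. ∎

## C Attainable Trade-off Proofs

### C.1 Setting

Rescale so that $\Delta=1$. Observing the noisy feature is equivalent to observing $\mu X+Z$. By the theorem of Jung (1901), a Euclidean set of diameter $1$ lies in a ball of radius $1/\sqrt2$. Center this ball at the origin, and put
$$\ell_i(\mu,y)=\log\int e^{\mu\langle x,y\rangle-\mu^2|x|^2/2}P_i(dx).$$
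Then
$$e^{-C_u(\mu)}=\mathbb E\,e^{(1-u)\ell_0(\mu,Z)+u\ell_1(\mu,Z)}.$$
This formula defines a smooth nonnegative function $C_u$ of all real $\mu$.

### C.2 Proofs

**Proof of Theorem 3(i).** Let $\pi\propto\varphi\,e^{(1-u)\ell_0+u\ell_1}$. Let $m_i$ and $v_i$ be the posterior mean and covariance trace of $X\sim P_i$ given $\mu X+Z=y$, and put $b=(1-u)m_0+um_1$. We have
$$\partial_\mu\ell_i=\langle m_i,y\rangle-\mu(|m_i|^2+v_i).$$
Since $\nabla\log\pi=\mu b-y$ and $\operatorname{div}m_i=\mu v_i$, integration by parts gives $\mathbb E_\pi\langle m_i,y\rangle=\mu\,\mathbb E_\pi[\langle m_i,b\rangle+v_i]$. Therefore
$$C_u'(\mu)=\mu\,u(1-u)\,\mathbb E_\pi|m_0-m_1|^2\in[0,\mu/4]\qquad(\mu\ge0).\tag{C.1}$$

Next,
$$e^{\mu^2/4+\ell_i}=\int e^{\mu\langle x,y\rangle+\mu^2(1/4-|x|^2/2)}P_i(dx)$$
is log-convex in $\mu$, because $|x|^2\le1/2$. Geometric means and integrals preserve log-convexity, so $\mu^2/4-C_u(\mu)$ is convex. Thus $C_u$ is admissible.

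For a label-symmetric group, $C_u=C_{1-u}$. Concavity in $u$ then gives $C=C_{1/2}$. ∎

For the converse, we first compute the curve of two disjoint blocks of one-hot vectors.

**Lemma 5.** *Let $P_0,P_1$ be uniform on disjoint sets of $M=\lceil e^{h^2/4}\rceil$ vectors of the form $e_i/\sqrt2$. Put $B_h(\mu)=e^{-C_{1/2}(\mu)}$. There is an absolute $c_0>0$ such that, for $h,\mu\in[0,T]$,*
$$c_0(1+T)^{-2}e^{-E_h(\mu)}\le B_h(\mu)\le2e^{-E_h(\mu)}.$$

*Proof.* The case $\mu=0$ is trivial. Write $m=\mu/\sqrt2$, $k=h/\sqrt2$ and $L=M^{-1}\sum_{i\le M}e^{mZ_i-m^2/2}$. Independence of the blocks gives $B_h=(\mathbb E\sqrt L)^2$.

For $\gamma\in[1/2,1]$, subadditivity gives
$$B_h\le(\mathbb EL^\gamma)^{1/\gamma}\le M^{(1-\gamma)/\gamma}e^{-(1-\gamma)m^2/2}.$$
Choose $\gamma$ to be the point of $[1/2,1]$ nearest to $k/m$, and use $M\le2e^{k^2/2}$. This proves the upper bound.

For the lower bound, first let $m\ge k$ and put $x=\max\{k,m/2\}$. Then, for an absolute $c_1>0$,
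$$\Pr[\max_iZ_i\ge x]\ge\tfrac12\min\{1,M\Pr[Z_1\ge x]\}\ge\frac{c_1}{1+x}e^{(k^2-x^2)/2}.$$
On this event, $L\ge\frac12e^{mx-m^2/2-k^2/2}$. Hence
$$B_h\ge\frac{c_1^2}{2(1+x)^2}e^{k^2/2-x^2+mx-m^2/2}=\frac{c_1^2}{2(1+x)^2}e^{-E_h(\mu)}.$$
For $m<k$, use $B_h(\mu)\ge B_h(h)$, which follows from part (i). ∎

**Proof of Theorem 3(ii).** Let $N=\lceil T^2\rceil$ and $t_j=jT/N$ for $0\le j\le N$. Let $s_j\in[0,t_j/4]$ be the right derivative of $f$ at $t_j$, and put
$$h_j=t_j-2s_j\in[t_j/2,t_j],\qquad a_j=f(t_j)-E_{h_j}(t_j).$$
Admissibility gives, almost everywhere,
$$\begin{aligned}
f'(\mu)&\le\min\{\mu/4,\ s_j+(\mu-t_j)/2\}=E_{h_j}'(\mu)&&\text{for }\mu>t_j,\\
f'(\mu)&\ge\max\{0,\ s_j-(t_j-\mu)/2\}=E_{h_j}'(\mu)&&\text{for }\mu<t_j.
\end{aligned}$$
Thus $a_j+E_{h_j}\ge f$, with equality at $t_j$. Evaluating at zero shows $a_j\ge0$, and $a_0=0$.

Each $E_{h_j}$ is nondecreasing, and $f$ rises by at most $1/4$ between consecutive grid points. Using the first grid point at or above $\mu$, we get
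$$f\le\min_j(a_j+E_{h_j})\le f+1/4\qquad\text{on }[0,T].\tag{C.2}$$

For each $j$, take two new blocks of size $\lceil e^{h_j^2/4}\rceil$, one for each label. Let each $P_i$ be the mixture of the uniform distributions on its blocks, with weights $\omega_j=e^{-a_j}/\sum_le^{-a_l}$. The denominator lies in $[1,N+1]$. A permutation of coordinates exchanges the labels, so
$$e^{-C}=\Big(\mathbb E\sqrt{\textstyle\sum_j\omega_jL_j}\Big)^2,$$
where $L_j$ is the variable of Lemma 5 for block $j$. Consequently,
$$\max_j\omega_jB_{h_j}\le e^{-C}\le(N+1)^2\max_j\omega_jB_{h_j}.$$
Lemma 5 and (C.2) give $|C-f|\le A\log T$. ∎

**Proof of Theorem 3(iii).** By part (i), $C$ is nondecreasing and $0\le C(\mu_1)\le\mu_1^2/8$. As $h$ runs over $[0,\mu_1]$, $E_h(\mu_1)$ decreases continuously and strictly from $\mu_1^2/8$ to $0$. This gives the unique $h$ and the lower bound.

For the upper bound, fix $u$ and put $s=C_u'(\mu)$. Since $C_u\ge0$ and $C_u''\le1/2$ on $\mathbb R$,
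$$0\le C_u(\mu-2s)\le C_u(\mu)-s^2.$$
Hence $\sqrt{C_u}$ is $\frac12$-Lipschitz. Starting from $C_u(\mu_1)\le E_h(\mu_1)$, this keeps $C_u\le E_h$ on $[\mu_1,\max\{\mu_1,2h\}]$. Beyond that interval, $C_u'\le\mu/4=E_h'$. Taking the supremum over $u$ gives $C(\mu_2)\le E_h(\mu_2)$.

Finally, for any $y\in[E_h(\mu_1),E_h(\mu_2)]$, the function $\min\{E_h,y\}$ is admissible. It takes the values $E_h(\mu_1)$ and $y$ at $\mu_1$ and $\mu_2$. Apply part (ii) with $T=2+\mu_2$. ∎
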